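# Lower Bounds for Optimal Learning with Binary Feedback under a Gaussian Prior: The Tail of the Link Sets the High-Dimensional Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner runs $N$ success/failure experiments and then recommends one of finitely many alternatives $x$ in the unit ball of $\mathbb R^d$. The success probability is $\sigma(w^Tx)$, with $w\sim\mathcal N(0,\lambda^{-1}I)$. Wang, Wang and Powell give an asymptotic optimality theorem for the knowledge gradient in this model, and we ask what finite-time rate any policy can guarantee. For fixed $\lambda$ and a class of log-concave links, the optimal expected opportunity cost on the worst set of alternatives is
$$\frac d{\sqrt N}+\Pr\Big[\sigma(w_1)\le\frac{d^2}N\Big],$$
up to powers of $\log N$ inside and outside the probability, whenever $d$ is large and $d^2\le N\le d^2\exp(cd^{1/4})$. The logistic link has rate $(d^2/N)^{1/2}$. The probit link has rate $(d^2/N)^{\min(\lambda,1/2)}$, with a transition at prior variance $2$. The log-log link has no polynomial rate. The upper bound holds for all $N\ge d^2$ and uses a policy that is not computationally efficient. It rests on a dimension-free inequality for adaptive experiments, which we derive from the functional Santaló inequality.

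## 1 Introduction

When every experiment is costly and reports only success or failure, an experimenter needs to know how large a budget is enough. Wang, Wang and Powell [19] model this situation by a linear classifier with a Gaussian prior and choose experiments by the knowledge gradient (KG). Their asymptotic optimality theorem has no rate. Their finite-time bound concerns the estimated weights and does not tend to zero with the budget. They analyze the logistic link and remark that the theory extends to others. Four links appear in their paper:

- the logistic link, $\sigma(a)=1/(1+e^{-a})$;
- the probit link, $\sigma(a)=\Phi(a)$;
- the complementary log-log link, $\sigma(a)=1-\exp(-e^a)$;
- the log-log link, $\sigma(a)=\exp(-e^{-a})$.

We study how far the asymptotic guarantee can be strengthened, by KG or by any other policy. In high dimension the answer differs sharply between these links.

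For a fixed number of arms and a smooth prior, the optimal Bayesian opportunity cost is asymptotically of order $1/N$ [11]. Such results are not uniform over sets of alternatives. Uniform results for logistic bandits have leading terms of order at most $d\sqrt N$ for cumulative regret [1, 8] and $d/\sqrt N$ for simple regret [14], up to logarithms. They assume a bound on $\|w\|$ and have additive terms that grow with the inverse of the smallest slope of the link. Under the Gaussian prior, $\|w\|\approx\sqrt{d/\lambda}$, so these terms can be exponential in $\sqrt d$.

Bayesian analyses avoid the slope. They instead depend on the number of alternatives [15], or require every parameter to be positively aligned with some alternative [5, 9]. The Gaussian model need not satisfy this requirement. For linear rewards with Gaussian noise, the prior variance enters the regret through an additive burn-in term [20].

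Among lower bounds, the rate $d/\sqrt N$ goes back to linear bandits [4]. Dong, Ma and Van Roy [5] hide a good alternative among bad ones, using a specially chosen finite prior. Rajaraman et al. [16] study link-dependent burn-in on the unit ball with Gaussian noise. The closest construction to ours is that of Liu et al. [14], who use a hypercube with an intercept for a frequentist logistic lower bound. We use sets of the same shape, but the prior is given, so the probability of a hard parameter becomes part of the rate. To our knowledge, the resulting rates for the probit and log-log links are new, as is the matching upper bound.

We prove four things, each for a fixed prior variance and a link satisfying Assumption 2.1.

1. Every policy obeys a lower bound governed by the lower tail of the link, provided $N\ge d^2$ and $d\ge C\log^4(eN/d^2)$.
2. Under any policy, alternatives that look optimal are on average no deeper in that tail than a single Gaussian variable can be.
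3. A policy with restarts attains the lower bound, up to logarithms, on every set of alternatives.
4. Some condition on the dimension is necessary in the lower bound.

Section 2 defines the model, and Section 3 states the Gaussian inequalities we use. Section 4 proves the lower bound. Section 5 proves the upper bound and compares the four links. Proofs of the supporting results follow the references.

## 2 Problem formulation

Let $\mathcal X$ be a finite subset of the Euclidean unit ball of $\mathbb R^d$. The weight vector has prior $\gamma=\mathcal N(0,s^2I)$, where $s=\lambda^{-1/2}$. At time $n$, a possibly randomized policy chooses $x^n\in\mathcal X$ on the basis of the history $\mathcal D^n$ of earlier choices and outcomes. It observes $y^{n+1}\in\{-1,+1\}$, which equals $+1$ with probability $\sigma(w^Tx^n)$. After at most $N$ measurements it recommends $\hat x\in\mathcal X$.

Let $x^*(w)$ maximize $w^Tx$ over $\mathcal X$. All ties are broken in a fixed order. The opportunity cost and its best uniform guarantee are
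$$\mathrm{OC}=\sigma(w^Tx^*(w))-\sigma(w^T\hat x),\qquad R(d,N)=\sup_{\mathcal X}\ \inf_\pi\ \mathbb E^\pi[\mathrm{OC}].$$
The expectation includes the prior, so the inner problem is the offline problem of [19].

Write $\Lambda(a)=\log(e/\sigma(a))\ge1$.

**Assumption 2.1.** The link is a differentiable increasing bijection from $\mathbb R$ to $(0,1)$. Both $\sigma$ and $1-\sigma$ are log-concave, and $\sigma'\le\sigma\Lambda$.

The four links are distribution functions of log-concave densities, which gives the log-concavity. The ratio $\sigma'/\sigma$ is at most $1$ for the logistic and complementary log-log links, and it equals $\Lambda-1$ for the log-log link. For the probit link it is below $1$ on $[0,\infty)$. At $-t\le0$, the Mills ratio bound gives $\phi(t)/\Phi(-t)\le t+1\le1+\log2+t^2/2\le\Lambda(-t)$.

Since $u\log(e/u)$ increases to $1$ on $(0,1]$, the assumption implies
$$\sigma'\le1,\qquad\Lambda(a-1)\le e\Lambda(a),\qquad|\sigma(a+z)-\sigma(a)|\le\sigma(a)\big(e^{\Lambda(a)|z|}-1\big).\tag{1}$$
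The second bound follows from $\Lambda'\ge-\Lambda$. For the third, use $(\log\sigma)'\le\Lambda(a)$ to the right of $a$ and $\sigma'\le\sigma(a)\Lambda(a)$ to the left. Also, $(\log\sigma)'$ is positive and nonincreasing, so $\inf_{[0,1]}\sigma'>0$.

Our results are stated in terms of
$$B=N/d^2,\qquad L=\log(eN),\qquad F(u)=\Pr[\sigma(w_1)\le u].$$
Thus $F$ is the prior distribution function of the success probability of one unit-norm alternative. The letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\lambda$ and may change from line to line.

## 3 Background: Gaussian inequalities

The likelihood $p(\mathcal D\mid w)$ of a history is a product of terms $\sigma(w^Tx)$ and $1-\sigma(w^Tx)$, times a factor free of $w$. It is therefore log-concave in $w$, and the following theorem applies to every posterior.

**Theorem 3.1 (Hargé [10]).** Let $\gamma$ be a centered Gaussian measure. Let $\mu$ be a probability measure with mean $m$ and a log-concave density with respect to $\gamma$. Then $\mathbb E_\mu\,g(w-m)\le\mathbb E_\gamma\,g(w)$ for every convex $g$.

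In particular, the covariance of $\mu$ is at most that of $\gamma$. We also need the functional Santaló inequality.

**Theorem 3.2 ([3, 12]).** Let $f,g\ge0$ be integrable on $\mathbb R^d$, with $f(z)g(y)\le e^{-z^Ty}$ for all $z,y$. If $\int zf(z)\,dz=0$, then $\int f\int g\le(2\pi)^d$.

Finally, recall the Gibbs variational inequality
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f.\tag{2}$$
Taking $f=\|w\|^2/(4s^2)$ gives
$$\mathbb E_\nu\|w\|^2\le s^2(4\ell+2d)\quad\text{whenever}\quad d\nu/d\gamma\le e^\ell.\tag{3}$$

## 4 A Lower Bound for Every Policy

### 4.1 Slow learning on a hypercube

When the intercept is very negative, almost all alternatives almost always fail. Many small effects can still add up to make one alternative good. The next lemma shows that finding it takes about $d^2$ successes.

**Lemma 4.1.** Let $v\sim\mathcal N(0,I_k)$ with $k\ge276$. Suppose that alternative $\xi\in\{-1,1\}^k$ succeeds with probability $\sigma(a+Tv^T\xi/k)$, where $a\le0$ and $T>0$ are known. There is $c_0>0$, depending only on $\sigma$, with the following property. If $0<\rho\le1/8$ and
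$$\rho T\Lambda(a)\le1,\qquad T^2\Lambda(a)^2\le c_0k,\qquad N\sigma(a)T^2\Lambda(a)^2\le c_0\rho^2k^2,\tag{4}$$
then under every policy, $\mathrm{OC}\ge\sigma(a+T/2)-\sigma(a+T/4)$ with probability at least $1/2$.

Appendix A contains the proof.

### 4.2 The opportunity cost

**Theorem 4.2 (Lower bound).** Under Assumption 2.1, if $B\ge1$ and $d\ge C\log^4(eB)$, then
$$R(d,N)\ge c\left[B^{-1/2}+F\Big(\frac c{B\log^8(eB)}\Big)\right].$$

*Proof.* It suffices to give one set of alternatives for each term.

For the first term, take $k=d$, $T=c_1B^{-1/2}$ and $\mathcal X=\{T\xi/(sd):\xi\in\{-1,1\}^d\}$. This is the problem of Lemma 4.1 with $v=w/s$ and $a=0$. For small $c_1$, the set lies in the unit ball and (4) holds with $\rho=1/8$. Hence $\mathbb E[\mathrm{OC}]\ge(T/8)\inf_{[0,1]}\sigma'\ge cB^{-1/2}$.

For the second term, let $u=c_2/(B\log^8(eB))$ with $c_2\le\sigma(-2)$, and define $t\ge2$ by $\sigma(-t)=u$. Then
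$$\Lambda(-t)\le\big(9+\log(1/c_2)\big)\log(eB).$$
Concavity of $\log\sigma$ gives $t\le\Lambda(-t)/(\log\sigma)'(0)$. Put $k=d-1$, $T=4t$ and
$$\mathcal X=\Big\{\Big(\beta,\frac{T\xi}{sk}\Big):\xi\in\{-1,1\}^k\Big\},\qquad\beta=\sqrt{1-\frac{T^2}{s^2k}}.$$
These are unit vectors. Revealing $w_1$ can only help the policy, and it produces the problem of Lemma 4.1 with $a=\beta w_1$.

Suppose that $a\in[-t-1,-t]$. Then $\sigma(a)\le u$. By (1), $8\le T\Lambda(a)\le C'\Lambda(-t)^2$, where $C'$ does not depend on $c_2$. Choose $\rho=1/(T\Lambda(a))$. The third condition in (4) becomes $N\sigma(a)(T\Lambda(a))^4\le c_0k^2$. Its left side is at most
$$C'^4\,c_2\big(9+\log(1/c_2)\big)^8d^2,$$
so it holds once $c_2$ is small. Fix such a $c_2$. For large $C$, the hypothesis $d\ge C\log^4(eB)$ gives the second condition in (4). It also gives $\beta^2\ge1/2$ and $(t+1)^2T^2\le s^4k$. By the lemma, with conditional probability at least $1/2$,
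$$\mathrm{OC}\ge\sigma(a+2t)-\sigma(a+t)\ge\sigma(1)-\sigma(0).$$

On $[-t-1,-t]$, the ratio of the density of $\beta w_1$ to that of $w_1$ is at least $\exp(-(t+1)^2T^2/(s^4k))\ge e^{-1}$. By log-concavity of $\Phi$,
$$\Pr[-t-1\le w_1\le-t]\ge\big(1-2\Phi(-1/s)\big)\Phi(-t/s)=cF(u).$$
Therefore $\mathbb E[\mathrm{OC}]\ge cF(u)$. ∎

The theorem covers KG and the exact solution of Bellman's equation. It also gives a lower bound $N$ times as large on cumulative regret, because a policy may recommend one of its $N$ measured alternatives at random. The hard sets depend on $N$ and have at most $2^d$ elements.

## 5 A Policy that Attains the Bound

### 5.1 The index of a promising alternative

Theorem 4.2 uses only one unlucky coordinate. A more elaborate set might seem able to do better, since the index $w^Tx$ can be as low as $-\|w\|\approx-s\sqrt d$ for a typical $w$. The next lemma rules this out.

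**Lemma 5.1.** Let $P$ be the joint law of $(\mathcal D,w)$, where $w\sim\gamma$ and $\mathcal D$ is the history of any policy at a fixed time. Let $Q$ be any law with bounded density with respect to $P$. Draw $\mathcal D$ from $Q$, and then draw $w,w'$ independently from $Q(\cdot\mid\mathcal D)$. Then
$$\mathbb E\big[w^Tx^*(w')\big]\ge-s\sqrt{2\,\mathrm{KL}(Q\|P)}.$$

The proof is in Appendix B. The bound does not involve $d$, $\mathcal X$ or the length of the history. Its constant is optimal, as one sees by taking a single unit vector $x$ and conditioning on $w^Tx\le-t$ for large $t$. We need this exact constant, because any loss in it would change the probit exponent.

For a prior $\nu$, define
$$G(\mathcal D)=\max_{x\in\mathcal X}\mathrm{Var}_\nu\Big(\sqrt{\sigma(w^Tx)}\ \Big|\ \mathcal D\Big),\qquad\hat x(\mathcal D)=\arg\max_{x\in\mathcal X}\mathbb E_\nu\Big[\sqrt{\sigma(w^Tx)}\ \Big|\ \mathcal D\Big].$$
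Lemma 5.1 implies that a small value of $G$ leads to a good recommendation, even when $\nu$ is not log-concave.

**Proposition 5.2.** Let $0<\varepsilon\le1/2$ and $d\nu/d\gamma\le1/\varepsilon$. Put $\ell=\log(4/\varepsilon)$ and $q=\sigma(-s\sqrt{2\ell+2})$. Let $w\sim\nu$, and let $\mathcal D$ be the history of any policy at a fixed time. If
$$\mathbb E_\nu G(\mathcal D)\le\frac{\min(q,\varepsilon^2)}{2^{11}\ell(d+\ell)},\tag{5}$$
then $\hat x(\mathcal D)$ has opportunity cost at most $2\varepsilon$ with probability at least $1/2$.

See Appendix C for the proof.

### 5.2 Greedy sampling with restarts

The *greedy rule* for $\nu$ measures an alternative that attains $G(\mathcal D^n)$. It is a variant of sampling by information gain [13]. The following bound is proved in Appendix D by a standard rate-distortion argument (compare [6, 15]).

**Lemma 5.3.** Under the greedy rule for $\nu$, for every $N_0\ge1$,
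$$\sum_{n<N_0}\mathbb E_\nu G(\mathcal D^n)\le\frac d2\log\big(1+N_0^4\,\mathbb E_\nu\|w\|^2\big)+3.$$

One run succeeds with probability at least $1/2$. As in boosting [18], we restart with the prior reweighted toward the parameters on which earlier runs fail.

> **Algorithm 1: Greedy sampling with restarts**
>
> **Input:** budget $N$ and accuracy $\varepsilon\le1/2$.
>
> Set $J=\lceil\log_2(1/\varepsilon)\rceil$, $N_0=\lfloor N/(2J)\rfloor$ and $f_1\equiv1$.
>
> For $j=1,\dots,J$, as long as $\alpha_j:=\mathbb E_\gamma f_j>\varepsilon$:
>
> 1. Set $\nu_j=f_j\gamma/\alpha_j$. Choose $n_j<N_0$ to minimize $\mathbb E_{\nu_j}G(\mathcal D^n)$ under the greedy rule for $\nu_j$.
> 2. Run that rule for $n_j$ steps from an empty history. Record the candidate $\hat x_j=\hat x(\mathcal D^{n_j})$.
> 3. Set $f_{j+1}(w)=f_j(w)\Pr[\mathrm{OC}(\hat x_j)>2\varepsilon\mid w]$.
>
> Measure each candidate $N_0$ times and recommend the one with the most successes.

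The probability in step 3 averages over the outcomes of the run. All the priors $\nu_j$ are therefore determined before any data are collected.

**Theorem 5.4 (Upper bound).** Under Assumption 2.1, for all $d\ge1$ and $N\ge d^2$,
$$R(d,N)\le CL^2\left[B^{-1/2}+F\Big(\frac{CL^4}B\Big)\right].$$

*Proof.* Let $u=C_1L^4/B$ for a large constant $C_1\ge1$. If $u\ge\sigma(0)$, the claim follows from $R\le1$. Otherwise define $z>0$ by $\sigma(-sz)=u$, so that $F(u)=\Phi(-z)$. Set
$$\varepsilon=\max\big(\sqrt u,\ 4e^{1-z^2/2}\big).$$
We show that $R\le C\varepsilon$, and we may assume $\varepsilon\le1/2$.

Since $\varepsilon\ge N^{-1/2}$, both $J$ and $\ell=\log(4/\varepsilon)$ are at most $CL$. Since $u<1$, we have $N\ge C_1L^4\ge2J$, and so $N_0\ge N/(4J)$. The choice of $\varepsilon$ gives $2\ell+2\le z^2$, and hence $\min(q,\varepsilon^2)\ge u$.

Every run has $d\nu_j/d\gamma\le1/\varepsilon$. Lemma 5.3 and (3) give $\mathbb E_{\nu_j}G(\mathcal D^{n_j})\le CdL^2/N$. Therefore
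$$2^{11}\ell(d+\ell)\,\mathbb E_{\nu_j}G(\mathcal D^{n_j})\le Cd^2L^4/N\le u.\tag{6}$$
The last step holds for large $C_1$, because $C$ does not depend on $C_1$. Proposition 5.2 now gives $\alpha_{j+1}\le\alpha_j/2$.

The runs are independent given $w$. Thus $\alpha_{j+1}$ is the probability that each of the first $j$ candidates has opportunity cost above $2\varepsilon$. When the loop ends, this probability is at most $\varepsilon$.

In the final comparison, each empirical success rate has variance at most $1/(4N_0)$. The expected loss relative to the best candidate is at most twice the expected largest error, hence at most $\sqrt{J/N_0}\le C\varepsilon$. This proves $R\le C\varepsilon$.

If $z\le\sqrt L$, the Mills ratio bound gives $e^{-z^2/2}\le C\sqrt L\,F(u)$. Otherwise $e^{-z^2/2}\le N^{-1/2}$. In both cases $\varepsilon$ is bounded as claimed. ∎

### 5.3 Behavior under different link functions

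**Corollary 5.5.** Fix $\lambda>0$, and suppose that $B\ge1$ and $d\ge C\log^4(eB)$.

1. For the logistic and complementary log-log links, $R(d,N)=(d^2/N)^{1/2}$ up to constants and powers of $L$.
2. For the probit link, $R(d,N)=(d^2/N)^{\min(\lambda,1/2)}$ up to constants and powers of $L$.
3. For the log-log link, if also $B\ge N^\theta$ for a fixed $\theta>0$, then as $N\to\infty$,
$$R(d,N)=\exp\big(-(\lambda/2+o(1))(\log\log N)^2\big).$$

*Proof.* In the first case, $\sigma(a)\ge e^a/2$ for $a\le0$. Hence $\mathbb E[1/\sigma(w_1)]<\infty$, and Markov's inequality gives $F(u)\le Cu$. In the second case, write $u=\Phi(-t)$ with $t\ge0$. Then $F(u)=\Phi(-\sqrt\lambda\,t)$, which is of order $u^\lambda(1+t)^{\lambda-1}$. In the third case, $F(u)=\Phi(-\sqrt\lambda\log\log(1/u))$. Substitute these into Theorems 4.2 and 5.4. ∎

For example, a probit model with prior variance $10$ needs about $d^2\varepsilon^{-10}$ experiments to guarantee expected opportunity cost $\varepsilon$ in high dimension. A logistic model with the same prior needs about $d^2\varepsilon^{-2}$.

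The slow rates end if the dimension stays fixed while the budget grows.

**Proposition 5.6.** Under Assumption 2.1, for each fixed $d$ and all sufficiently large $N$, we have $R(d,N)\le CL^2B^{-1/2}$.

The proof is in Appendix E. It follows that Theorem 4.2 needs some condition relating $d$ to $B$.

## 6 Conclusion

We have determined, up to logarithms and for $d^2\le N\le d^2\exp(cd^{1/4})$ with $d$ large, the best guarantee on expected opportunity cost that holds for all sets of alternatives in the model of [19]. It is the linear-bandit rate plus the prior probability that one alternative yields at most $d^2$ expected successes within the budget. Three questions remain open: where exactly the slow regime ends, whether an efficient policy attains the rate, and whether the implied lower bound on cumulative regret is tight.

## A Proof of Lemma 4.1

Let $m^n=\mathbb E[v\mid\mathcal D^n]$, a martingale with $m^0=0$. Let $\tau$ be the first time at which $\|m^n\|>\rho\sqrt k$. Fix $n<\tau$, and let $\mathbb E_n$ condition on $\mathcal D^n$ and on the next alternative $\xi$. Put
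$$\bar a=a+T(m^n)^T\xi/k,\qquad\zeta=T(v-m^n)^T\xi/k.$$
Then $|\bar a-a|\le\rho T\le1/\Lambda(a)$. Hence $\bar a\le1$, and (1) gives $\sigma(\bar a)\le e\sigma(a)$ and $\Lambda(\bar a)\le e\Lambda(a)$.

Let $\theta=T\Lambda(\bar a)/\sqrt k$, which is at most $e\sqrt{c_0}\le1$. With $Z$ standard normal, (1) and Theorem 3.1 give
$$\mathbb E_n\big(\sigma(\bar a+\zeta)-\sigma(\bar a)\big)^2\le\sigma(\bar a)^2\,\mathbb E\big(e^{\theta|Z|}-1\big)^2\le C\sigma(\bar a)^2\theta^2.$$
For small $c_0$, the predictive probability $p=\mathbb E_n\sigma(\bar a+\zeta)$ therefore satisfies $p\ge\sigma(\bar a)/2$ and $1-p\ge(1-\sigma(1))/2$.

Let $g=\mathrm{Cov}_n(v,\sigma(\bar a+\zeta))$. By Bayes' rule, $m^{n+1}-m^n$ equals $g/p$ after a success and $-g/(1-p)$ after a failure. The posterior covariance is at most $I$, so $\|g\|^2\le\mathrm{Var}_n\,\sigma(\bar a+\zeta)$. Thus
$$\mathbb E_n\|m^{n+1}-m^n\|^2=\frac{\|g\|^2}{p(1-p)}\le\frac{C\sigma(a)T^2\Lambda(a)^2}k.$$
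Summing and using (4) gives $\mathbb E\|m^{\min(\tau,N)}\|^2\le Cc_0\rho^2k$. So $\Pr[\tau\le N]\le1/4$ for small $c_0$.

Let $\hat\xi$ be the recommendation. The variable $(v-m^N)^T\hat\xi/k$ has second moment at most $1/k$, so it exceeds $1/8$ with probability at most $64/k$. Chebyshev's inequality also gives $\Pr[\|v\|_1<k/2]\le5/k$. With probability at least $3/4-69/k\ge1/2$, none of these three events occurs. In that case $v^T\hat\xi/k\le\rho+1/8\le1/4$, while $\max_\xi v^T\xi/k\ge1/2$. ∎

## B Proof of Lemma 5.1

Rescale $w$ so that $s=1$. The function $h(w)=\max_{x\in\mathcal X}w^Tx$ is convex and $1$-Lipschitz. Write $Q_{\mathcal D}=Q(\cdot\mid\mathcal D)$, and let $m_{\mathcal D}$ be its mean. Since $h(w-m)\ge h(w)-m^Tx^*(w)$,
$$-\mathbb E\big[w^Tx^*(w')\big]=-\mathbb E_Q\big[m_{\mathcal D}^Tx^*(w)\big]\le\mathbb E_Q\big[h(w-m_{\mathcal D})-h(w)\big].\tag{7}$$
Fix $\theta>0$.

**Step 1: two exponential moments.** This use of Theorem 3.2 follows its known connection with Gaussian concentration [3, 7]. Let $b_0$ minimize the coercive convex function $b\mapsto\mathbb E_\gamma e^{\theta h(w)-b^Tw}$. Set
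$$Z_+=\mathbb E_\gamma e^{\theta h(w)-b_0^Tw},\qquad Z_-=\mathbb E_\gamma e^{-\theta h(w)}.$$
With $y'=y-b_0$, define
$$f(z)=e^{\theta h(z)-b_0^Tz-\|z\|^2/2},\qquad g(y)=e^{-\theta h(y')-\|y'\|^2/2-\theta^2/2}.$$
The choice of $b_0$ gives $\int zf(z)\,dz=0$. Since $\theta(h(z)-h(y'))\le\theta^2/2+\|z-y'\|^2/2$, we have $f(z)g(y)\le e^{-z^Ty}$. Theorem 3.2 yields
$$Z_+Z_-\le e^{\theta^2/2}.\tag{8}$$

**Step 2: one history.** Define the joint law $\Pi=Z_-^{-1}e^{-\theta h(w)}P$. Each conditional law $\Pi_{\mathcal D}$ has a positive log-concave density with respect to $\gamma$.

Fix $\mathcal D$ with $Q(\mathcal D)>0$. Let $b$ minimize the coercive convex function $\log\mathbb E_{\Pi_{\mathcal D}}e^{b^T(w-m_{\mathcal D})}$. The probability measure $\mu\propto e^{b^Tw}\Pi_{\mathcal D}$ then has mean $m_{\mathcal D}$, and its density with respect to $\gamma$ is again log-concave. The function $\log(d\mu/d\Pi_{\mathcal D})$ is affine, and $\mu$ and $Q_{\mathcal D}$ have the same mean. Therefore
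$$\mathrm{KL}(Q_{\mathcal D}\|\Pi_{\mathcal D})=\mathrm{KL}(Q_{\mathcal D}\|\mu)+\mathrm{KL}(\mu\|\Pi_{\mathcal D})\ge\mathrm{KL}(Q_{\mathcal D}\|\mu).$$
Apply (2), and then Theorem 3.1 with the convex function $e^{\theta h(z)-b_0^Tz}$:
$$\begin{aligned}
\theta\,\mathbb E_{Q_{\mathcal D}}h(w-m_{\mathcal D})&=\mathbb E_{Q_{\mathcal D}}\big[\theta h(w-m_{\mathcal D})-b_0^T(w-m_{\mathcal D})\big]\\
&\le\mathrm{KL}(Q_{\mathcal D}\|\mu)+\log\mathbb E_\mu e^{\theta h(w-m_{\mathcal D})-b_0^T(w-m_{\mathcal D})}\\
&\le\mathrm{KL}(Q_{\mathcal D}\|\Pi_{\mathcal D})+\log Z_+.
\end{aligned}$$

**Step 3: averaging.** By the chain rule,
$$\mathbb E_Q\,\mathrm{KL}(Q_{\mathcal D}\|\Pi_{\mathcal D})\le\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(Q\|P)+\theta\,\mathbb E_Qh(w)+\log Z_-.$$
Together with Step 2 and (8), this bounds the right side of (7) by $\mathrm{KL}(Q\|P)/\theta+\theta/2$. Taking the infimum over $\theta$ completes the proof. ∎

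## C Proof of Proposition 5.2

We first prove a truncated version of the trace-rank argument of [2, 17].

**Lemma C.1.** Suppose that $K(w,w')$ is the inner product of a function of $w$ and a function of $w'$, both with values in $\mathbb R^p$, and that $K(w,w)=1$. If $w,w'$ are independent and identically distributed, then $\mathbb E\min(K(w,w')^2,1)\ge1/(4p)$.

*Proof.* Draw $2p$ independent points and form the matrix $A_{ij}=K(w_i,w_j)$. It has unit diagonal and rank at most $p$. Let $S=\sum_{i\ne j}\min(A_{ij}^2,1)$, and let $b$ count the entries with $|A_{ij}|>1$. For each such entry, delete row $i$ and column $i$.

The remaining matrix $A'$ has order $k\ge2p-b$, and its off-diagonal squares sum to some $S'\le S-b$. If $k=0$, then $S\ge2p$. Otherwise, $(\operatorname{tr}A')^2\le p\|A'\|_F^2$ gives
$$p\ge\frac{k^2}{k+S'}\ge k-S'\ge2p-S.$$
In both cases $S\ge p$. The sum $S$ has fewer than $4p^2$ terms, so taking expectations proves the claim. ∎

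Let $Q$ be the joint law of $(\mathcal D,w)$ under $\nu$, so that $dQ/dP\le1/\varepsilon$. Write $\eta=\mathbb E_QG(\mathcal D)$ and $r_x=\big(\mathbb E_Q[\sqrt{\sigma(w^Tx)}\mid\mathcal D]\big)^2$. For every $x$,
$$\mathbb E_Q\Big[\big(\sqrt{\sigma(w^Tx)}-\sqrt{r_x}\big)^2\ \Big|\ \mathcal D\Big]\le G(\mathcal D).\tag{9}$$
With $x^*=x^*(w)$, define
$$E_1=\{r_{x^*}<q/4\},\qquad E_2=\{r_{x^*}\ge q/4,\ \sigma(w^Tx^*)>r_{x^*}+\varepsilon\},\qquad E_3=\{\sigma(w^T\hat x)<r_{\hat x}-\varepsilon\}.$$
Since $r_{\hat x}\ge r_{x^*}$, we have $\mathrm{OC}\le2\varepsilon$ outside these events. We bound their probabilities by $1/4$, $1/8$ and $1/8$.

**The event $E_1$.** Suppose that $Q(E_1)\ge1/4$. Then $Q'=Q(\cdot\mid E_1)$ has $dQ'/dP\le e^\ell$. Draw $\mathcal D,w,w'$ as in Lemma 5.1 for $Q'$. Put $Y=w^Tx^*(w')$ and $t=s\sqrt{2\ell+2}$. The lemma and (3) give
$$\mathbb E[Y+t]\ge t-s\sqrt{2\ell}\ge\frac s{2\sqrt\ell},\qquad\mathbb E(Y+t)^2\le2\,\mathbb E\|w\|^2+2t^2\le16s^2(d+\ell).$$
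By the Cauchy–Schwarz inequality, $\Pr[Y>-t]\ge1/(64\ell(d+\ell))$.

On the other hand, $r_{x^*(w')}<q/4$. So $Y>-t$ implies $\sqrt{\sigma(Y)}-\sqrt{r_{x^*(w')}}>\sqrt q/2$. By (9),
$$\Pr[Y>-t\mid\mathcal D,w']\le\frac{4G(\mathcal D)}{q\,Q(E_1\mid\mathcal D)}.$$
Average with the weights $Q'(\mathcal D)=Q(\mathcal D)Q(E_1\mid\mathcal D)/Q(E_1)$. Using (5), we obtain $\Pr[Y>-t]\le16\eta/q\le1/(128\ell(d+\ell))$, a contradiction.

**The event $E_2$.** Fix $\mathcal D$ with $Q(E_2\mid\mathcal D)>0$, and draw $w,w'$ independently from $Q(\cdot\mid\mathcal D,E_2)$. Write $x'=x^*(w')$, $r=r_{x'}$, $a=\sigma^{-1}(r)$ and $\delta=\min(1,\varepsilon/r)$. Define
$$K(w,w')=\frac{w^Tx'-a}{w'^Tx'-a}.$$
The denominator is positive, and Lemma C.1 applies with $p=d+1$.

We have $\sigma(w'^Tx')/r\ge1+\delta\ge2^\delta$. Since $\log\sigma$ is increasing and concave, for either sign of $K$,
$$\big|\log\sigma(w^Tx')-\log r\big|\ge\delta\min(|K|,1)\log2.$$
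For $y\in[0,1]$ we have $2^{y/2}-1\ge1-2^{-y/2}\ge y/4$. Also, $r\delta^2\ge\min(q/4,\varepsilon^2)$. Hence
$$\big(\sqrt{\sigma(w^Tx')}-\sqrt r\big)^2\ge\frac{\min(q/4,\varepsilon^2)}{16}\min(K^2,1).$$
By (9) and Lemma C.1,
$$G(\mathcal D)\ge Q(E_2\mid\mathcal D)\,\frac{\min(q/4,\varepsilon^2)}{64(d+1)}.$$
Averaging over $\mathcal D$ and using (5) gives $Q(E_2)\le1/8$.

**The event $E_3$.** On this event, $\sqrt{r_{\hat x}}-\sqrt{\sigma(w^T\hat x)}>\varepsilon/2$. So (9) gives $Q(E_3)\le4\eta/\varepsilon^2\le1/8$. ∎

## D Proof of Lemma 5.3

The divergence between Bernoulli laws with means $p$ and $p'$ is at least $(\sqrt p-\sqrt{p'})^2$. Under the greedy rule, this gives $\mathbb E_\nu G(\mathcal D^n)\le I(w;y^{n+1}\mid\mathcal D^n)$. It therefore suffices to bound $I(w;\mathcal D^{N_0})$.

Let $\tilde w$ equal $w$ plus independent $\mathcal N(0,I/(dN_0^4))$ noise. By the chain rule,
$$I(w;\mathcal D^{N_0})\le I(w;\tilde w)+\sum_{n<N_0}I(w;y^{n+1}\mid\mathcal D^n,\tilde w).$$
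The Gaussian channel bound gives $I(w;\tilde w)\le\frac d2\log(1+N_0^4\,\mathbb E_\nu\|w\|^2)$.

For the $n$th summand, put $p=\sigma(w^Tx^n)$ and $\bar p=\mathbb E[p\mid\mathcal D^n,\tilde w]$. Since $\sigma'\le1$,
$$\mathbb E|p-\bar p|\le2\,\mathbb E|p-\sigma(\tilde w^Tx^n)|\le2/N_0^2.$$
The binary entropy satisfies $|H(p)-H(\bar p)|\le H(|p-\bar p|)\le2\sqrt{|p-\bar p|}$. The summand equals $\mathbb E[H(\bar p)-H(p)]$, so it is at most $2\sqrt2/N_0$. The sum is thus at most $3$. ∎

## E Proof of Proposition 5.6

Run Algorithm 1 with $\varepsilon=\sqrt u$, where $u=C_1L^4/B$ as in Theorem 5.4. Then $\varepsilon\to0$, and (6) gives $\eta\le\varepsilon^2/(2^{11}\ell(d+\ell))$ in every run. It suffices to recover the conclusion of Proposition 5.2 for large $N$.

In Appendix C, replace the threshold $q/4$ by $\varepsilon/8$. The bounds on $E_2$ and $E_3$ still hold once $\varepsilon\le1/8$. In $E_1$ we may also require $\sigma(w^Tx^*)>\varepsilon$, since otherwise $\mathrm{OC}\le\varepsilon$.

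By (3), the ball $\|w\|^2\le8s^2(4\ell+2d)$ has probability at least $7/8$. For fixed $d$, partition it into $O(L^{3d/2})$ cells of diameter at most $1/(3L)$. Fix $\mathcal D$ and a cell $A$ containing some $w'$ with $(\mathcal D,w')\in E_1$. Put $x'=x^*(w')$.

Since $\Lambda(w'^Tx')\le\log(e/\varepsilon)\le L$, (1) gives $\sigma(w^Tx')\ge\varepsilon/2$ for all $w\in A$. As $r_{x'}<\varepsilon/8$, (9) implies $Q(A\mid\mathcal D)\le8G(\mathcal D)/\varepsilon$. Summing over these cells and averaging over $\mathcal D$,
$$Q(E_1)\le\frac18+O(L^{3d/2})\frac\eta\varepsilon\le\frac18+O(L^{3d/2}\varepsilon).$$
This is at most $1/4$ for large $N$. The rest of the proof of Theorem 5.4 then gives $R\le C\varepsilon$. ∎
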